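# How Often Must a Robust Assortment Change? Tight Bounds with Outlier Customers and Limited Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment optimization under the multinomial logit (MNL) model with $N$ items, capacity $K$ and $T$ customers, at most $\varepsilon T$ of whom are adaptive outliers. Without outliers, $O(N\log\log T)$ changes of assortment suffice for near-optimal regret. The robust policy of Chen, Krishnamurthy and Wang instead redraws the assortment for every customer. We show that frequent switching is unavoidable. With $\Psi\ge N$ switches and $\rho=\sqrt{N/\Psi}$, every policy has regret
$$\Omega\Big(\sqrt{NT}+\varepsilon T+T\min\Big\{\frac{N\varepsilon}{K},\ \frac{\sqrt{N\varepsilon\rho}}{K},\ \rho\Big\}\Big),$$
even if $\varepsilon$ is known and every outlier is itself an MNL customer. For $\Psi\ge N\,\mathrm{polylog}(T)$, we attain this bound up to logarithmic factors whenever $\Psi\le\varepsilon T$, or $T\ge N/\varepsilon^3$, or $K$ is constant. We also determine, up to logarithmic factors and including the dependence on $K$, the minimax rate under unit switching costs and the minimax rate of deterministic policies.

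## 1. Introduction

A seller who learns demand online faces two practical obstacles. Some customers do not follow the assumed choice model, and the display cannot be rearranged for every visitor. Each obstacle alone is known to be cheap. Are they still cheap together?

Chen, Krishnamurthy and Wang (2024), henceforth CKW, studied the first obstacle. In their model an adaptive adversary replaces up to $\varepsilon T$ MNL customers by arbitrary outliers. For constant capacity they obtained the near-optimal regret $\tilde O(\sqrt{NT}+\varepsilon T)$, using a policy that draws a new random assortment in every period. Dong et al. (2020) studied the second obstacle. They showed that, without outliers, $O(N\log\log T)$ switches suffice for regret $\tilde O(\sqrt{NT})$.

We prove that the guarantee of CKW cannot be combined with a small number of switches, and we identify the trade-off. Let $C=\varepsilon T$. A budget of $\Psi$ switches adds to the regret the term
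$$\Phi(\Psi)=\min\Big\{\frac{NC}{K},\ \frac{\sqrt{NCT\rho}}{K},\ \rho T\Big\},\qquad \rho=\sqrt{N/\Psi}.\tag{1}$$
Theorem 1 is the lower bound and Theorem 2 is the upper bound.

The reason is that an adversary who saw the previous assortment can make its best items look ordinary, provided the assortment stays unchanged. The seller has three responses, one for each term of (1).

1. Display every item long enough to exhaust the adversary.
2. Rely on the customers who arrive at a switch.
3. Use the switches to find the items whose loss would be expensive, and arrange the other assortments so that the adversary can conceal only a few of the remaining items.

The third response gives the middle term, which decays as $\Psi^{-1/4}$. It has no counterpart when $K=1$.

One consequence is that, when $N/K$ exceeds the logarithmic factors involved, regret $\tilde O(\varepsilon T)$ requires about
$$\Psi^*=\frac{N}{\varepsilon^2}\min\Big\{1,\frac{N^2}{K^4}\Big\}\tag{2}$$
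switches (Corollary 2). In particular, let $K\le\sqrt N$ and $\varepsilon=\sqrt{N/T}$. Then the number of switches needed for regret $\tilde O(\sqrt{NT})$ rises from $O(N\log\log T)$ to $T/\mathrm{polylog}(T)$. In this sense the constant redrawing in the policy of CKW is necessary.

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 gives the lower bound, Sec. 5 the policy, and Sec. 6 the consequences. Sec. 7 concludes. All lemmas are proved in the supplementary material.

## 2. Related works

For the uncontaminated MNL bandit, Agrawal et al. (2019) proved regret $\tilde O(\sqrt{NT})$. Chen and Wang (2018) proved the lower bound $\Omega(\sqrt{NT})$ for $K\le N/4$ and $T\ge N$. With outliers, CKW proved the lower bound $\Omega(\sqrt{NT}+\varepsilon T)$. For known $\varepsilon$, $N\le T$ and large $T$, their Theorem 1 gives the upper bound
$$O\big(\varepsilon K^2T\log T+(K^2\sqrt\varepsilon+\sqrt K)\sqrt{NT\log^3T}+K^2N\log^2T\big).\tag{3}$$
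They also argue informally that deterministic policies, and policies that repeat an assortment, are fragile. Our results quantify the cost of determinism and of infrequent switching.

Corrupted multi-armed bandits were studied by Lykouris et al. (2018) and Gupta et al. (2019). If the adversary sees the current arm, a corruption budget $C$ costs order $NC$ (Wang et al. 2024; see also Liu et al. 2024). For fully adversarial bandits, a switching budget gives regret $\tilde\Theta(T\sqrt{N/\Psi})$ (Altschuler and Talwar 2018), and unit switching costs give $\tilde\Theta(N^{1/3}T^{2/3})$ (Dekel et al. 2014).

For $K=1$, (1) is the smaller of $NC$ and $T\sqrt{N/\Psi}$. Neither of those lower bounds covers our model, whose adversary has a limited budget and does not see the current action. Rouyer et al. (2021) and Amir et al. (2022) treat switching costs in stochastic and oblivious adversarial environments simultaneously. We know of no earlier trade-off between switching and adaptive outliers.

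We use several known ideas.

- The hard instances start from those of Chen and Wang (2018), and the change of measure follows Auer et al. (2002).
- We linearize revenue at a threshold (Rusmevichientong et al. 2010) and search for the threshold in an outer loop (Dong et al. 2020).
- We measure time in no-purchases (Agrawal et al. 2019).
- We widen confidence bounds by a corruption budget and dilute corruption by subsampling (Lykouris et al. 2018). We estimate from the latest round only (Gupta et al. 2019).
- Our screening step is a form of median elimination (Even-Dar et al. 2006).

## 3. Problem formulation

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown weight $v_i\in[0,1]$. The no-purchase option has $r_0=0$ and $v_0=1$. Each period $t=1,\dots,T$ proceeds as follows.

1. The adversary, who has seen all earlier assortments and purchases, decides whether customer $t$ is an outlier. At most $C=\varepsilon T$ customers are outliers.
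2. The seller, who may randomize and never observes customer types, offers $S_t\subseteq[N]$ with $|S_t|\le K$.
3. The seller observes a choice $i_t\in S_t\cup\{0\}$. A typical customer chooses $i$ with probability $v_i/(1+\sum_{j\in S_t}v_j)$. An outlier chooses arbitrarily.

Let $R(S)=\sum_{i\in S}r_iv_i/(1+\sum_{i\in S}v_i)$ and $\theta^*=\max_{|S|\le K}R(S)$. Put
$$\mathrm{Reg}=\sum_{t=1}^T\big(\theta^*-R(S_t)\big).$$
Its expectation is the TOTE-regret of CKW.

A policy has *switching budget* $\Psi$ if, on every sample path, $S_t\ne S_{t-1}$ for at most $\Psi$ periods $t\ge2$. We write $\mathcal R(\Psi)$ for the minimax expected regret over such policies. The seller knows $T$ and $C$.

Throughout, $K<N/4$, $N\le T$, and $C$ is an integer in $[1,T]$. The symbols $\lesssim$ and $O$ hide universal constants, and $\tilde O,\tilde\Theta$ also hide powers of $\log T$. None of them hides a dependence on $K$. We write $a\wedge b=\min\{a,b\}$.

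The active term of (1) is determined by $m_*=\sqrt{N\varepsilon/\rho}$:
$$\Phi(\Psi)=\begin{cases}NC/K,& m_*<1,\\ NC/(m_*K)=\rho Tm_*/K,&1\le m_*\le K,\\ \rho T,& m_*>K.\end{cases}\tag{4}$$

## 4. A lower bound under a switching budget

**Theorem 1.** *There is a universal $c_0>0$ such that, for all $\Psi\ge N$,*
$$\mathcal R(\Psi)\ge c_0\big(\sqrt{NT}+C+\Phi(\Psi)\big).$$
*This holds even if each outlier follows an MNL model whose weights lie in $[0,1]$ and are fixed before $S_t$ is drawn.*

### 4.1. The hard instances

Assume $N\ge64K$. Let $m$ be $\lfloor m_*\rfloor$ clipped to $[1,K]$, and set
$$w=\frac1{2K},\qquad s=\frac{\rho}{1000},\qquad n=\Big\lfloor\frac N{2m}\Big\rfloor,\qquad M=\min\Big\{\frac{nC}{128sm},T\Big\},\qquad B=\frac{16M}{n}.$$
Then $n\ge\max\{32,N/(4m)\}$, $B\le M/2$ and $smB\le C/8$.

All revenues equal one. Fix $K-m$ items, together with $m$ disjoint groups $A_1,\dots,A_m$ of $n$ other items each. Independently in each group, draw a uniform *hidden* item $h_j\in A_j$. The $K-m$ fixed items and the $m$ hidden items have weight $(1+s)w$, and they form the optimal assortment $S^*$. All other items have weight $w$.

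Put $S_0=\emptyset$. Let $H_t$ be the set of hidden items in $S_{t-1}$ that were offered fewer than $B$ times before period $t$. If $H_t\neq\emptyset$, customer $t$ is an outlier with probability $s/(1+s)$. The outlier has the typical weights, except that each item of $H_t$ has weight $\omega w$, where
$$\omega=\frac{(1+s)x}{y+(2+s)x},\qquad x=w|H_t|,\qquad y=1+\sum_{i\in S_{t-1}\setminus H_t}v_i.\tag{5}$$
For now we ignore the limit of $C$ outliers.

**Lemma 1.** *If $S_t=S_{t-1}$, then given the observed history, $i_t$ follows exactly the MNL model obtained from $v$ by lowering the weights on $H_t$ to $w$.*

Fix the random seed of the policy. Call $t$ *fresh* if $S_t\ne S_{t-1}$. Let $\xi_{t,i}$ be the indicator that $t$ is fresh and $i\in S_t\cup S_{t-1}$. There are at most $\Psi+1\le2\Psi$ fresh periods, so
$$\sum_{t,i}\xi_{t,i}\le4K\Psi.\tag{6}$$

Fix a group $j$ and the hidden items of the other groups. Let $\mathbb P_i$ be the law of the history when $h_j=i$. Let $\mathbb P_\emptyset$ be its law when group $j$ has no hidden item.

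**Lemma 2.** *Suppose $i\in A_j$ was offered fewer than $B$ times before period $t$. Then the conditional laws of $i_t$ satisfy $\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_i)\le110s^2\xi_{t,i}/K$.*

Call period $t$ *early* for group $j$ if
$$\sum_{t'\le t}\max\{1,|S_{t'}\cap A_j|\}<M\qquad\text{and}\qquad\sum_{t'\le t}\sum_{i\in A_j}\xi_{t',i}\le\frac{16K\Psi}{m}.\tag{7}$$
Call the group *solved* if $h_j$ is offered in at least $B$ early periods.

**Lemma 3.** *Each group is solved with probability at most $1/8$.*

### 4.2. Proof of Theorem 1

The term $\sqrt{NT}$ is the lower bound without outliers quoted in Sec. 2. For the term $C$, let all revenues be one, let one uniformly random item have weight one, and let the others have weight zero. If the first $C$ customers never buy, the expected regret is at least $(1-K/N)C/2$.

If $N<64K$, then $\Phi\le64C$ and we are done. Otherwise we use the instances of Sec. 4.1. Every assortment has total weight at most one, so
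$$\theta^*-R(S)\ge\frac{sw}4|S^*\setminus S|.$$
Put $d_{t,j}=\max\{1,|S_t\cap A_j|\}-\mathbf 1\{h_j\in S_t\}\ge0$. Since $|S_t|\le|S^*|$,
$$\sum_jd_{t,j}\le|S^*\setminus S_t|+|S_t\setminus S^*|\le2|S^*\setminus S_t|.$$

By Lemma 3 and Markov's inequality, with probability at least $3/4$ fewer than $m/2$ groups are solved. By (6), at most $m/4$ groups ever violate the second condition in (7). On this event, at least $m/4$ groups are unsolved and never violate that condition.

Take such a group. Because $M\le T$, there is a first period at which the first sum in (7) reaches $M$. All previous periods are early, so $h_j$ has been offered at most $B+1$ times by then. Therefore $\sum_td_{t,j}\ge M-B-1\ge M/2-1$. Summing over these groups,
$$\mathrm{Reg}\ge\frac{sm}{128K}(M-2).$$
By (4) and the choice of $m$,
$$\frac{smM}{K}\gtrsim\min\Big\{\frac{NC}{mK},\frac{\rho Tm}{K}\Big\}\ge\frac{\Phi(\Psi)}2.$$

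It remains to enforce the outlier limit. The set $H_t$ is nonempty in at most $mB$ periods, so the expected number of outliers is at most $smB\le C/8$. Stopping the adversary after $C$ outliers therefore changes the trajectory with probability at most $1/8$. Against this admissible adversary, for a universal $c>0$,
$$\Pr\big[\mathrm{Reg}\ge c\,\Phi(\Psi)-1\big]\ge5/8.\tag{8}$$
The additive constant is absorbed by the bound $\mathcal R(\Psi)\gtrsim C\ge1$. Finally, averaging lets us fix the hidden items and the adversary's coins. $\square$

## 5. A share-doubling policy

Let $L=\lceil c_1\ln T\rceil$ for a sufficiently large universal constant $c_1$, and suppose $NL^8\le\Psi\le T$. The policy searches for $\theta^*$ by calling a routine $\mathrm{Target}(\theta)$, which tries to earn $\theta$ per period.

The routine discards all items with $r_i\le\theta$. For the remaining items, put
$$a_i=r_i-\theta,\qquad u_i=a_iv_i,\qquad u(S)=\sum_{i\in S}u_i,\qquad W=\max_{|S|\le K}u(S).$$
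The inequality $R(S)\ge\theta$ is equivalent to $\sum_{i\in S}(r_i-\theta)v_i\ge\theta$. Hence $\theta\le\theta^*$ implies $W\ge\theta$.

Outliers can distort an estimate of $u_i$ in two ways. Their purchases raise it, and we limit the damage by letting an item's display time roughly double at most from one round to the next. Their no-purchases lower it, and we compensate by disregarding a number of no-purchases, called the *allowance*. Items in a small *protected* set $P$ receive allowance $C$. The others receive allowance $\alpha$.

The policy has three settings. The last column is the regret level that each will attain.

| Setting | Used when | $m$ | $\alpha$ | $\ell$ | $G$ |
|---|---|---|---|---|---|
| I | $m_*<1$ | $0$ | $C$ | $1$ | $\sqrt{NT}+NC/K$ |
| II | $1\le m_*\le K$ | $\lfloor m_*\rfloor$ | $4LC/m$ | $\lceil C/m\rceil$ | $\sqrt{NT}+C+\frac{NC}{mK}+\frac{\rho Tm}{K}+\Psi$ |
| III | $m_*>K$ | $K$ | $0$ | $1$ | $\sqrt{NT}+C+\rho T+\Psi$ |

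In setting II we have $m^2\le C\sqrt{N\Psi}/T\le C$, so $C\le m\ell\le2C$. Put $\delta=\frac12\sqrt{N/T}$.

**Algorithm 1: $\mathrm{Target}(\theta)$.** Start with $P=\emptyset$, indices $I_{0,i}=\infty$ and caps $\bar x_{1,i}=1$. In round $\tau=1,2,\dots$, set $D_\tau=2^{\lfloor(\tau-1)/L\rfloor}$ and $n_\tau=\ell D_\tau$, and do the following.

1. Scan the items in decreasing order of $I_{\tau-1,i}$. Give each a share $x_{\tau,i}$ equal to its cap $\bar x_{\tau,i}$, or to what remains of the total $K$ if that is smaller.
2. Fill a $K\times D_\tau$ table row by row, giving item $i$ a block of $x_{\tau,i}D_\tau$ consecutive cells. Place the items that received their full cap first, in decreasing order of share. In setting II, permute each row independently and uniformly at random.
3. Offer each column as an assortment until it has produced $\ell$ no-purchases.
4. Item $i$ has now been displayed during $e_i=n_\tau x_{\tau,i}$ no-purchases. Let $z_i$ count its purchases in this round, and let $c_i$ be its current allowance. Set
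$$I_{\tau,i}=\frac{a_iz_i+4L/\delta}{e_i-c_i}\ \text{ if }e_i>2c_i,\qquad I_{\tau,i}=\infty\ \text{ otherwise.}$$
5. Let $\bar x_{\tau+1,i}$ be the largest power of two not exceeding $\min\{1,\max\{2x_{\tau,i},1/D_{\tau+1}\}\}$.

In step 2 every item lies within one row. Indeed, the full-cap blocks have non-increasing power-of-two lengths. There is at most one other block, which is shorter than a row and ends at the last cell. Hence no item occurs twice in a column, and $\sum_ix_{\tau,i}u_i\le W$ is the average of $u(S)$ over the columns. At most $L^2$ rounds begin, and each has $n_\tau\le2T$.

### 5.1. Choosing the protected items

Setting I keeps $P$ empty. In settings II and III, Algorithm 1 is interrupted by single periods called *probes*, whose outcomes do not enter its counts.

Measure time from the start of the call, and put $q=\lfloor\Psi/(4L^4)\rfloor$. In each window $[2^j,2^{j+1})$ with $2^j\ge\Psi$, we run a new copy of Algorithm 2. Until it finishes or the window ends, each period independently becomes a probe with probability $2L^2q/2^j$.

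**Algorithm 2: Screening.** Let $U$ contain all items retained by $\mathrm{Target}(\theta)$. While $|U|>4K$, repeat the following steps.

1. Set $U_1=U$. For $k=1,2,4,\dots$ with $k\le K$:
   - Make $q$ probes. Each offers the intersection of $U_k$ with a new uniformly random $k$-subset of $U$.
   - For $i\in U_k$, let $z_i$ count its purchases in these probes, and let $e_i$ count the no-purchases among those that offered it. Set $\hat v_i=z_i/\max\{e_i,1\}$.
   - Set $U_{2k}=\{i\in U_k:\hat v_i\le1/(4k)\}$.
2. Using each item's latest estimate, keep the $\lceil|U|/2\rceil$ items with the largest $a_i\hat v_i$.

At the end, add $U$ to $P$.

One run uses at most $L^2q$ probes. There are at most $L$ windows, so $|P|\le4KL$.

### 5.2. Regret analysis

The *shortfall* of a call is the running sum of $\theta-r_{i_t}$. Put $Z=L^7G$.

**Algorithm 3: Outer search.** Start with $\underline\theta=0$ and $\Delta=1$. Repeat the following $\lceil\log_{4/3}T\rceil$ times, or until the horizon ends.

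1. Run $\mathrm{Target}(\underline\theta+\Delta/2)$ for $\lceil8Z/\Delta\rceil$ periods, aborting as soon as its shortfall exceeds $Z$.
2. If the call was not aborted, increase $\underline\theta$ by $\Delta/4$. In either case, replace $\Delta$ by $3\Delta/4$.

Then run $\mathrm{Target}(\underline\theta)$ for the remaining periods.

**Theorem 2.** *For every $\Psi\ge NL^8$,*
$$\mathcal R(\Psi)=\tilde O\big(\sqrt{NT}+C+\Phi(\Psi)+\min\{\Psi,N^{1/3}T^{2/3}\}\big).$$

The last term pays for the probes. It is negligible in cases (i) and (ii) below, and can be avoided in case (iii).

**Corollary 1.** *Let $\Psi\ge NL^8$. If (i) $\Psi\le\varepsilon T$, or (ii) $T\ge N/\varepsilon^3$, or (iii) $K$ is bounded by a universal constant, then*
$$\mathcal R(\Psi)=\tilde\Theta\big(\sqrt{NT}+\varepsilon T+\Phi(\Psi)\big).$$

Cases (i) and (ii) follow directly from Theorems 1 and 2. Case (iii) is proved in Sec. EC.3.

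### 5.3. Proof of Theorem 2

Lemmas 4–8 concern one call with $0<\theta\le\theta^*$. They rest on $T^{O(1)}$ tail bounds, each failing with probability $O(e^{-L})$. They therefore hold for all such calls outside an event of probability $O(1/T)$, which adds $O(1)$ to the expected regret. We work outside this event.

The first lemma says that every unprotected item has $K$ good substitutes in $P$. Write $u_{(K)}(P)$ for the $K$-th largest value of $u$ on $P$.

**Lemma 4.** *In settings II and III, after $t\ge t_0:=4(L^4C+\Psi)$ periods, either $P$ contains all retained items, or $|P|\ge K$ and every retained $i\notin P$ satisfies*
$$u_i\le u_{(K)}(P)+O\Big(\frac{L^3C}{t}+L^{7/2}\rho\Big)\frac{1+W}{K}.$$

In a completed round $\tau$, let $f_i$ count the outlier no-purchases while $i$ is displayed. Say that $i$ is *hit* if $f_i>c_i+4Cx_{\tau,i}$. An item with allowance $C$ is never hit.

**Lemma 5.** *In setting II, fewer than $m$ items are hit in each round.*

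Next we bound the errors of the indices. Put $\Lambda=W/K$ and
$$\mathrm{err}_\tau=\sum_ix_{\tau+1,i}(I_{\tau,i}\wedge\Lambda-u_i)^++\sum_ix_{\tau,i}(u_i-I_{\tau,i})^+.$$

**Lemma 6.** *In every completed round, $n_\tau\,\mathrm{err}_\tau\lesssim L(1+W)G$. Every item that is not hit satisfies $I_{\tau,i}\ge(1-\delta-8C/n_\tau)u_i$.*

These facts imply that the shares are nearly optimal, although they can grow only by doubling.

**Lemma 7.** *Every round $\sigma$ that begins satisfies $n_\sigma\big(W-\sum_ix_{\sigma,i}u_i\big)\lesssim L^{9/2}(1+W)G$.*

**Lemma 8.** *The shortfall of the call never exceeds $Z$.*

Lemma 8 is trivial for $\theta=0$, so it holds for all $\theta\in[0,\theta^*]$.

*Proof of Theorem 2.* By Azuma's inequality, on every interval of periods,
$$\Big|\sum_t\big(r_{i_t}-R(S_t)\big)\Big|\le C+\sqrt{2TL}\le Z.\tag{9}$$

We claim that $\theta^*\in[\underline\theta,\underline\theta+\Delta]$ throughout. If a call at $\theta=\underline\theta+\Delta/2$ is aborted, Lemma 8 gives $\theta^*<\theta$. If it runs to completion, (9) gives $\theta^*\ge\theta-\Delta/4$. Both updates preserve the claim.

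A test call thus has regret at most $\lceil8Z/\Delta\rceil\Delta/2+(Z+1)+Z\le8Z$. The final call has $\Delta\le1/T$ and regret at most $1+2Z$. There are at most $L$ calls, so by (4) the total regret is
$$O(L^8G)=\tilde O\big(\sqrt{NT}+C+\Phi(\Psi)+\Psi\big).\tag{10}$$

We now count switches on an arbitrary sample path. Probes cause at most $2L^4q\le\Psi/2$ switches in total. In settings I and III, the column changes only where a block ends, so the other switches number at most $L^3(N+1)\le\Psi/2$. In setting II they number at most $L(T/\ell+1)$. This is also at most $\Psi/2$, because
$$\frac T\ell\le\frac m\varepsilon\le\frac{N}{m\rho}\le\rho\Psi\le\frac{\Psi}{L^4}.$$

The bound (10) is trivial for $\Psi>T$. Finally, if $\Psi>\Psi_0:=N^{1/3}T^{2/3}$, we use the smaller budget $\max\{\lceil\Psi_0\rceil,NL^8\}$. Since $\Phi$ is non-increasing and $\Phi(\Psi_0)\le\Psi_0$, the theorem follows. $\square$

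## 6. The cost of robustness

### 6.1. The number of switches

Recall $\Psi^*$ from (2).

**Corollary 2.** *If $\Psi\ge N$ and $\mathcal R(\Psi)\le\gamma\varepsilon T$ with $1\le\gamma<c_0N/K$, then $\Psi\gtrsim\Psi^*/\gamma^4$. Conversely, if $T\ge N/\varepsilon^3$, then $\max\{\lceil\Psi^*\rceil,NL^8\}$ switches suffice for regret $\tilde O(\varepsilon T)$.*

*Proof.* Theorem 1 gives $c_0\Phi(\Psi)\le\gamma C$, so the minimum in (1) is not attained by the first term. Hence $\rho\lesssim\gamma\varepsilon$ or $\rho\lesssim\gamma^2K^2\varepsilon/N$. Substituting $\Psi=N/\rho^2$ proves the first claim. The second follows from $\Phi(\Psi^*)\le C$ and Corollary 1. $\square$

Thus extra capacity reduces the required number of switches only once $K$ exceeds $\sqrt N$.

### 6.2. Switching costs

If each switch is charged a unit cost, the bounds match without the conditions of Corollary 1.

**Theorem 3.** *The minimax value of $\mathbb E[\mathrm{Reg}+\text{number of switches}]$ is $\tilde\Theta(\sqrt{NT}+C+\Gamma)$, where*
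$$\Gamma=\min\Big\{\frac{NC}{K},\ \frac{N^{3/5}(CT)^{2/5}}{K^{4/5}},\ N^{1/3}T^{2/3}\Big\}.$$

*Proof.* The number $\Gamma$ is the fixed point of the non-increasing function $\Phi$. For the upper bound, apply (10) with $\Psi=\max\{\lceil\Gamma\rceil,NL^8\}$.

For the lower bound, let a policy have worst-case expected cost $X$. The first paragraph of Sec. 4.2 gives $X\gtrsim\sqrt{NT}+C\ge N$, which settles the case $N<64K$.

Otherwise put $\Psi=\max\{N,\lceil8X\rceil\}\lesssim X$. Freezing the assortment after $\Psi$ switches changes the trajectory with probability at most $1/8$. By (8), the original policy has $\mathrm{Reg}\ge c\Phi(\Psi)-1$ with probability at least $1/2$. Hence $X\gtrsim\Psi+\Phi(\Psi)\ge\Gamma$. $\square$

### 6.3. Deterministic policies

**Theorem 4.** *The minimax regret of deterministic policies with unlimited switching is $\tilde\Theta(\sqrt{NT}+\min\{T,NC/K\})$. It is attained with $O(N\log^3T)$ switches.*

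*Proof.* Setting I is deterministic, and its analysis does not use $\Psi$ or $m_*$. It has regret $\tilde O(\sqrt{NT}+NC/K)$ and makes at most $L^3(N+1)$ switches. Regret is also always at most $T$.

For the lower bound, let all revenues be one. Simulate the policy for $T'=\min\{T,\lfloor NC/K\rfloor\}$ periods in which nobody buys. Some item is offered at most $T'K/N\le C$ times. Give it weight one and all other items weight zero, and send a non-buying outlier in those periods. The actual trajectory agrees with the simulation, so the regret is at least $3T'/8$. The term $\sqrt{NT}$ is as before. $\square$

## 7. Conclusions and future work

Robustness to adaptive outliers has a price in assortment changes, given by (1). Our upper bounds require knowledge of $\varepsilon$ or of an upper bound on it, and we have not optimized their logarithmic factors. Under a hard budget, the exact dependence on a growing $K$ remains open when $\Psi>\varepsilon T$ and $T<N/\varepsilon^3$ both hold. It would also be useful to find the corresponding trade-off for outliers whose arrival times are fixed in advance.

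# Supplementary Material: Additional Proofs

## EC.1. Proofs of technical lemmas for Theorem 1

**Proof of Lemma 1.** Assume $H_t\ne\emptyset$, as otherwise there is nothing to prove. The normalizing constants of the lowered model and the typical model are $D_0=y+x$ and $D_1=y+(1+s)x$. That of the outlier is
$$y+\omega x=\frac{D_0D_1}{y+(2+s)x}.$$
An option $i\notin H_t$, including $0$, is therefore chosen with probability
$$\frac{v_i}{1+s}\Big(\frac1{D_1}+\frac{s(y+(2+s)x)}{D_0D_1}\Big)=\frac{v_i}{D_0},$$
because $D_0+s(y+(2+s)x)=(1+s)D_1$. The remaining mass $x/D_0$ is divided equally among the items of $H_t$. $\square$

**Proof of Lemma 2.** If $t$ is not fresh, the two laws coincide by Lemma 1. They also coincide if $i\notin S_t\cup S_{t-1}$, since then $H_t$, $\omega$ and all weights on $S_t$ agree.

In the remaining case, each law mixes a typical MNL model and an outlier MNL model, with weight $s/(1+s)$ on the latter. If $H_t=\emptyset$, we take the two components to be equal. The typical weights under the two laws differ only at $i$, by $sw$. The outlier weights differ at $i$ by at most $w$.

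The pair $(x,y)$ in (5) either stays the same or moves by $(w,-w)$. For $y\ge1$ we have $|\partial_x\omega|\le2$ and $|\partial_y\omega|\le1$. So each other outlier weight changes by at most $3w^2$, and the total change on $S_t$ is at most $3w$.

The MNL probabilities under weight vectors $b,b'$ satisfy
$$|p_k(b)-p_k(b')|\le|b_k-b_k'|+b_k\sum_{l\in S_t}|b_l-b'_l|.$$
The two mixtures thus differ by at most $4sw$ at $0$ and at $i$, and by at most $11sw^2$ at any other item. Under either law, option $0$ has probability at least $1/4$ and each offered item has probability at least $w/4$. Hence
$$\mathrm{KL}\le\chi^2\le64s^2w^2+64s^2w+484Ks^2w^3\le110s^2/K.\qquad\square$$

**Proof of Lemma 3.** Let $E_i$ be the event that $i$ is offered in at least $B$ early periods. By (7), at most $M/B=n/16$ of the events $E_i$, $i\in A_j$, occur on any path.

Observe purchases only while the current period is early and $i$ has previously been offered fewer than $B$ times. Since the seed is fixed, this is a stopping rule, and the stopped history determines $E_i$. By the chain rule and Lemma 2, the divergence between its laws is at most
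$$\frac{110s^2}K\,\mathbb E_\emptyset\sum_{t\text{ early}}\xi_{t,i}.$$
By (7) and $mn\ge N/4$, the average of this quantity over $i\in A_j$ is at most $7040s^2/\rho^2$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_{i\in A_j}\mathbb P_i(E_i)\le\frac1{16}+\frac{60s}\rho\le\frac18.\qquad\square$$

## EC.2. Proofs of technical lemmas for Theorem 2

**Proof of Lemma 4.** The last completed window has length $2^j>t/4\ge L^4C+\Psi$. Its probe probability is $p=2L^2q/2^j$. By Chernoff's bound, it supplies the $L^2q$ probes needed to finish Algorithm 2.

Each probe coin is tossed after the customer's type is fixed. By Lemma 9(a), at most $C'=2pC+L$ probes meet outliers. Put
$$\eta=C'/q+\sqrt{NL/q}.$$
Since $q\ge\Psi/(8L^4)$ and $\rho\le L^{-4}$,
$$\eta\lesssim L^2C/t+L^{5/2}\rho\lesssim L^{-3/2}.$$
In particular, $L\eta$ is smaller than any prescribed constant when $c_1$ is large.

*Estimation errors.* Consider one pass of the while loop. We show by induction on $k$ that $v_i\le1/k$ on $U_k$. This holds for $k=1$.

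At scale $k$ put $\mu=qk/|U|$, so that $L/\mu\le\eta^2/k$. Let $f_i$ and $g_i$ be the outlier contributions to $e_i$ and $z_i$. Each probe offers $i\in U_k$ with probability $k/|U|$, whatever the customer's type. Each probe has total weight at most one, and at least $q/2$ of the probes meet typical customers. Lemma 9(a) gives
$$e_i\ge\mu/8-L\ge\mu/16,\qquad f_i\le2C'k/|U|+L\le48\eta e_i.$$
Lemma 9(b), with parameter $\eta$, then gives
$$\Big|\hat v_i-v_i-\frac{g_i}{e_i}\Big|\le\frac{v_if_i}{e_i}+\eta v_i+\frac{4L}{\eta e_i}\le\frac{113\eta}k.$$

Call an item *reliable* if outliers buy it in at most $4C'/|U|$ probes of this pass. Fewer than $|U|/4$ items are unreliable, and a reliable item has $g_i/e_i\le64\eta/k$. Thus, on $U_k$,
$$v_i\le\hat v_i+200\eta/k\ \text{ for all }i,\qquad \hat v_i\le v_i+200\eta/k\ \text{ for reliable }i.$$
The first inequality shows that $v_i\le1/(2k)$ on $U_{2k}$, which completes the induction.

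*Effect of halving.* At an item's last scale, either $\hat v_i>1/(4k)$ or $k>K/2$. In both cases $1/k\le4(\hat v_i+1/K)$. Put $y_i=u_i+1/K$ and $\hat y_i=a_i\hat v_i+1/K$. Then $y_i\le(1+800\eta)\hat y_i$ for all items, and $y_i\ge(1-800\eta)\hat y_i$ for reliable items.

The retained half $U'$ contains more than $|U|/4>K$ reliable items. So every dropped item satisfies
$$y_i\le\beta\, y_{(K)}(U'),\qquad \beta=\frac{1+800\eta}{1-800\eta}.$$
Also $y_{(K)}(U)\le\beta y_{(K)}(U')$: either the top $K$ items of $U$ are all kept, or the displayed bound applies to one of them.

There are at most $L$ passes. So every dropped item has $y_i\le\beta^Ly_{(K)}(U_{\rm final})$. Now use $\beta^L=1+O(L\eta)$ and $y_{(K)}(U_{\rm final})\le(1+W)/K$. The resulting bound persists for the superset $P$ of $U_{\rm final}$. If no pass was made, $P$ contains every retained item. $\square$

**Proof of Lemma 5.** Condition on the table before its rows are permuted. Fix a set $Y$ of $m$ items and a set of $h=\min\{m,D_\tau\}$ columns. Let $X$ count the cells of these columns occupied by $Y$, and put $\mu=\sum_{i\in Y}x_{\tau,i}$.

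The rows are independent. Expectations of convex functions of a sample sum are no larger without replacement than with replacement (Hoeffding 1963, Theorem 4). Hence $\mathbb Ee^X\le e^{2m\mu}$, and
$$\Pr[X>2m(\mu+L)]\le e^{-2mL}.$$
There are at most $(ND_\tau)^m\le e^{mL}$ choices of items and columns. With probability at least $1-e^{-L}$, all of them satisfy $X\le2m(\mu+L)$.

Each column receives at most $\ell$ outlier no-purchases, and their total is at most $C\le m\ell$. Whatever the adversary does,
$$\sum_{i\in Y}f_i\le2m\ell(\mu+L)\le4C\mu+m\alpha.$$
A hit item has allowance $\alpha$. So the items of $Y$ cannot all be hit. $\square$

**Proof of Lemma 6.** We drop the round index where possible. Let $g_i$ count outlier purchases of $i$. Then
$$\sum_ig_i\le C,\qquad\sum_iu_if_i\le CW,\qquad\sum_iu_ie_i\le nW.$$
Lemma 9(b) and $a_i\le1$ give
$$(1-\delta)u_i(e_i-f_i)\le a_iz_i+4L/\delta\le(1+\delta)u_ie_i+8L/\delta+g_i.\tag{11}$$

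If $i$ is not hit and $e_i>2c_i$, then $(e_i-f_i)/(e_i-c_i)\ge1-8C/n$. If $e_i\le2c_i$, its index is infinite. This proves the second claim.

For every item, the left inequality in (11) gives $e_i(u_i-I_i)^+\le\delta u_ie_i+u_if_i$. We also have
$$e_i(I_i\wedge\Lambda-u_i)^+\le2\big(\delta u_ie_i+\Lambda c_i+8L/\delta+g_i\big).$$
This is immediate if $u_i\ge\Lambda$ or $e_i\le2c_i$. Otherwise it follows from the right inequality in (11) and $e_i\le2(e_i-c_i)$.

Step 5 ensures that $nx_{\tau+1,i}\le2e_i+\ell$. Summing over items,
$$n\,\mathrm{err}_\tau\lesssim\delta nW+\frac{NL}\delta+(1+W)C+\frac WK\big(|P|C+N\alpha+N\ell\big).$$
Since $n\le T$ and $|P|\le4KL$, this is $O(L(1+W)G)$ in each setting. $\square$

**Proof of Lemma 7.** If $\sigma\le L+1$, then $n_\sigma\le2\ell\le2C$ and the claim is trivial. Otherwise let $J=\{\sigma-L,\dots,\sigma-1\}$, and let $t$ be the number of periods before round $\sigma-L$. We have $n_\tau\ge n_\sigma/2$ for $\tau\in J$, and $t\ge n_\sigma/4$. In settings II and III we may assume $t\ge t_0$, since otherwise $n_\sigma\lesssim L^4G$.

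*Step 1: a comparison set with no hit items.* Take a set attaining $W$, and let $Y$ consist of its items that are hit in some round of $J$. In setting I, $Y$ is empty. In setting II, $|Y|\le mL$ by Lemma 5. In setting III, $|Y|\le K=m$.

The items of $Y$ were unprotected at time $t$. Replace them by distinct items, not already in the set, from the $K$ best items protected at that time. The resulting set $S^\circ$ has at most $K$ items, none of which is hit during $J$. By Lemma 4,
$$n_\sigma\big(W-u(S^\circ)\big)\lesssim\frac{mL}{K}\big(L^3C+L^{7/2}\rho T\big)(1+W)\lesssim L^{9/2}(1+W)G.\tag{12}$$
Put $\zeta=\delta+16C/n_\sigma$. By Lemma 6, $I_{\tau,i}\ge(1-\zeta)u_i$ for all $i\in S^\circ$ and $\tau\in J$.

*Step 2: the truncated value.* Consider the scan that forms $x_{\tau+1}$. Let $\lambda_\tau$ be the value $I_{\tau,i}$ of the first item denied its full cap, or $0$ if there is none. Let $\tau^\circ$ maximize $\lambda_\tau$ over $J$. Put
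$$\lambda=\lambda_{\tau^\circ}\wedge\Lambda,\qquad F_\tau=\sum_ix_{\tau,i}(u_i\wedge\lambda).$$
If $\lambda>0$, the shares $x_{\tau^\circ+1}$ total $K$ and are supported on items of index at least $\lambda$. Therefore $F_{\tau^\circ+1}\ge K\lambda-\mathrm{err}_{\tau^\circ}$. This inequality also holds if $\lambda=0$.

The greedy scan maximizes $\sum_ix_i(I_{\tau,i}\wedge\lambda)$ subject to the caps and to $\sum_ix_i\le K$. The previous shares $x_\tau$ are feasible for this problem. Hence $F_{\tau+1}\ge F_\tau-\mathrm{err}_\tau$, and
$$F_\sigma\ge K\lambda-\sum_{\tau\in J}\mathrm{err}_\tau.$$

*Step 3: the value above the truncation.* If $\lambda=\Lambda$, then $K\lambda=W$ and Lemma 6 completes the proof.

Otherwise $\lambda=\max_{\tau\in J}\lambda_\tau$. Every $i\in S^\circ$ with $(1-\zeta)u_i>\lambda$ receives its full cap in each of the rounds $\sigma-L+1,\dots,\sigma$. Its cap starts at $1/(2T)$ or more and doubles until it reaches one, so $x_{\sigma,i}=1$. Thus
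$$\sum_ix_{\sigma,i}u_i\ge F_\sigma+\sum_{i\in S^\circ}\big((1-\zeta)u_i-\lambda\big)^+\ge(1-\zeta)u(S^\circ)-\sum_{\tau\in J}\mathrm{err}_\tau.$$
The claim follows from (12), Lemma 6 and $n_\sigma\zeta\lesssim G$. $\square$

**Proof of Lemma 8.** Probes contribute at most $\Psi$, and there are none in setting I. Put $\kappa=\theta/W\le1$ and $a_0=0$. In any other period,
$$\theta-r_{i_t}\le\kappa\big(W-u(S_t)\big)\mathbf 1\{i_t=0\}+\kappa\big(u(S_t)\mathbf 1\{i_t=0\}-a_{i_t}\big).$$

The first term is nonnegative. Its sum over all or part of round $\sigma$ is at most $\kappa n_\sigma(W-\sum_ix_{\sigma,i}u_i)$. There are at most $L^2$ rounds, and $\kappa(1+W)\le2$. By Lemma 7, these terms total $O(L^{13/2}G)$.

The second term lies in $[-1,1]$ and has conditional mean zero for a typical customer. By Azuma's inequality, all its partial sums are at most $C+\sqrt{2TL}$. The total is at most $L^7G$ when $c_1$ is large. $\square$

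## EC.3. Proof of Corollary 1(iii)

For bounded $K$, $\Phi(\Psi)$ is of order $\min\{NC,\rho T\}$. Setting I gives regret $\tilde O(\sqrt{NT}+NC)$. It remains to obtain $\tilde O(C+\rho T)$, and it suffices to do so for $\Psi\le T$, since larger budgets impose no constraint and are covered by (3). We use a randomized form of mini-batching (Arora et al. 2012).

Mark period one, and mark each later period independently with probability $p=\Psi/(4T)$, stopping after $\Psi$ marks. Run Algorithm 1 of CKW on the marked periods, with horizon $\Psi$ and outlier bound $2pC+L+1$. Hold each assortment until the next mark.

By Lemma 9(a), outside an event of probability $O(e^{-L})$, the outlier bound holds and the limit on marks is not reached. Each holding time is then at most a geometric variable of mean $1/p$, independent of the assortment held. If fewer than $\Psi$ periods are marked, completing the inner run with fictitious typical customers only increases its regret. By (3), the total regret is
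$$p^{-1}\,\tilde O\big(pC+\sqrt{N\Psi}\big)=\tilde O(C+\rho T).\qquad\square$$

## EC.4. Tail inequalities

**Lemma 9.** *Each of the following statements holds with probability at least $1-2e^{-L}$.*

*(a) For a finite adapted sequence $X_t\in\{0,1\}$ with conditional means $p_t$,*
$$\tfrac12\sum_tp_t-L\le\sum_tX_t\le2\sum_tp_t+L.$$

*(b) Fix an item $i$ and $\delta\in(0,1/2]$. Select periods in which $i$ is offered to a typical customer, each selection being made before that customer's choice. Let $z$ and $e$ count the purchases of $i$ and the no-purchases in these periods. Then*
$$|z-v_ie|\le\delta v_ie+4L/\delta.$$

*Proof.* For (a), both $\exp(\sum X_t-2\sum p_t)$ and $\exp(\frac12\sum p_t-\sum X_t)$ are supermartingales. Apply Markov's inequality.

For (b), take $b=\pm\delta/4$. In a selected period, put
$$Y_t=b\mathbf 1\{i_t=i\}-(b+4b^2)v_i\mathbf 1\{i_t=0\}.$$
If the no-purchase probability is $p_0$, then item $i$ has probability $v_ip_0$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,
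$$\mathbb E[\exp(Y_t)\mid\text{past},S_t]-1\le p_0v_ib^2\big(1-4+\tfrac94\big)\le0.$$
Markov's inequality gives $b(z-v_ie)\le4b^2v_ie+L$ for both signs of $b$, which is the claim. $\square$
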